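\documentclass[twocolumn,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{float}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{algpseudocode}

\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{plain}
\newtheorem{prop}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\LM}{L_{\mathrm{M}}}
\newcommand{\At}{\boldsymbol{A}_{t}}

\begin{document}
\title{Strategyproof Mobile Base Station Deployment in a Rectangle: A Tight Bound for the Median and an Optimal Deterministic Mechanism under Free-Space Path Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In wireless powered spatial crowdsourcing, a mobile base station at height $h$ charges $N$ workers who may misreport their locations. Jiao et al.\ bounded the charging cost of the median mechanism by $2^{\alpha/2}N^{\alpha/2-1}\rho$ times the optimum, where $\alpha\geq2$ is the path-loss exponent and $\rho$ is the ratio of the largest to the smallest transmission rate. In this paper, we determine the best factor valid for all $N$ in a rectangular task area of diameter $D$. It is an explicit function $\Phi_{\rho}(D)<(1+\rho^{1/(\alpha-1)})^{\alpha-1}$. We then show that the median can be beaten. For $\alpha=2$, and for every $\alpha\geq2$ when the area is a segment, we find an optimal deterministic strategyproof mechanism for all $N$, $h>0$ and rates. Finally, a simple mechanism with uniform phantom points guarantees $\Phi_{\rho}(D/2)$ for $\alpha=2$. For $\alpha>2$, it guarantees $\Phi_{1}(D/2)$ if the rates are known and $2h^{2}\geq(\alpha-2)D^{2}$. No deterministic strategyproof mechanism improves on these two guarantees when the workers split into two groups of equal weight.
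\end{abstract}

\section{Introduction}

A spatial crowdsourcing (SC) platform recruits workers to collect data at different places. Where neither a network nor a power supply is available, it can send a mobile base station (BS), e.g., a drone, to receive the data and charge the workers wirelessly. Jiao et al.~\cite{Jiao2019} proposed a two-phase framework for such a system. The first phase fixes each worker's transmission rate and charging power. The second places the mobile BS according to the locations that the workers report. Every worker wants the BS nearby, so the deployment mechanism has to be strategyproof. The main guarantee of~\cite[Proposition~2]{Jiao2019} is that the coordinate-wise median, called the MED mechanism, has a charging cost of at most
\begin{equation}
2^{\frac{\alpha}{2}}N^{\frac{\alpha}{2}-1}\rho,\qquad\rho=r_{\max}/r_{\min},\label{eq:old}
\end{equation}
times the optimum. Here, $N$ is the number of workers, $\alpha\geq2$ is the path-loss exponent, and $r_{\max},r_{\min}$ are the extreme rates.

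Several studies have examined the same objective. For a drone above a rectangle, Xu, Duan and Li~\cite{Xu2019} obtained the factor $2^{(3\alpha-4)/2}\rho$ for the median and $2^{(3\alpha-4)/2}$ for the weighted median. With equal rates and zero height, the problem is facility location under the $L_{\alpha}$ social cost. In our normalization, the best deterministic factor on the line is then $2^{\alpha-1}$~\cite{Feldman2013,Feigenbaum2017}. Goel and Hann-Caruthers~\cite{Goel2023} conjectured that the median attains this factor in the plane, and Chan, Lin and Wang~\cite{Chan2026} and Hastings~\cite{Hastings2026} recently proved it. Their theorem yields $2^{\alpha-1}\rho$ for unequal rates. It also shows that the median is an optimal deterministic mechanism at zero height and equal rates.

None of these bounds depends on the height $h$ of the BS or on the diameter $D$ of the task area. This leaves two questions. First, what is the true worst case of the median in the wireless model? Second, is the median still the best strategyproof choice when $h>0$ and the area is bounded?

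In this paper, we study both questions for rectangular areas. Let $\Phi_{\rho}(\ell)$ be the cost ratio when two workers are at distance $\ell$, the BS is directly above the first, and the second has $\rho$ times its rate. Our results are as follows.
\begin{enumerate}
\item For all $\alpha\geq2$ and $h>0$, the factor~(\ref{eq:old}) can be replaced by
\[
\Phi_{\rho}(D)<\bigl(1+\rho^{\frac{1}{\alpha-1}}\bigr)^{\alpha-1}\leq2^{\alpha-1}\rho,
\]
and no smaller factor holds for all $N$ (Proposition~\ref{prop:med}).
\item For $\alpha=2$, i.e., free-space path loss, we determine the optimal ratio over all deterministic strategyproof mechanisms. This holds for every $N$ and $h>0$, with rates known exactly or only up to a factor $\rho$. On a segment, it holds for every $\alpha\geq2$ (Propositions~\ref{prop:lower} and~\ref{prop:exact}).
\item An explicit mechanism achieves $\Phi_{\rho}(D/2)$ for $\alpha=2$. With known rates, it achieves $\Phi_{1}(D/2)$ for $2<\alpha\leq4$ if $6h^{2}\geq(\alpha-2)D^{2}$, and for $\alpha>4$ if $2h^{2}\geq(\alpha-2)D^{2}$. These values are optimal among deterministic strategyproof mechanisms when the workers split into two groups of equal weight (Propositions~\ref{prop:free} and~\ref{prop:high}).
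\end{enumerate}
For example, let $\alpha=2$ and take an even number of workers with equal rates. All the earlier bounds equal $2$. The lower median has the exact ratio $1+D^{2}/(D^{2}+4h^{2})$, while the optimal deterministic ratio is $1+D^{2}/(D^{2}+16h^{2})$.

Our mechanisms belong to Moulin's family of generalized medians~\cite{Moulin1980}. Uniformly spaced phantom points were used to approximate the mean on an interval in~\cite{Caragiannis2016,Freeman2019,Caragiannis2022}, and a central phantom was used to minimize an additive error in~\cite{Golomb2017}. In our setting, the spacing has to be tuned to $h/D$, $\alpha$ and $\rho$.

Section~\ref{sec:model} sets up the model, and Section~\ref{sec:median} analyzes the median. Section~\ref{sec:optimal} contains the lower bound and the new mechanisms. Section~\ref{sec:numerical} compares the guarantees numerically, and Section~\ref{sec:conclusion} concludes.

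\section{System Model: Mobile BS Deployment in a Bounded Task Area\label{sec:model}}

Let $\mathcal{N}=\{1,\ldots,N\}$, $N\geq2$, be the set of workers. The task area is $\At=[-w_{1},w_{1}]\times[-w_{2},w_{2}]$, where $w_{1}>0$ and $w_{2}\geq0$. Its diameter is $D=2\sqrt{w_{1}^{2}+w_{2}^{2}}$. If $w_{2}=0$, the area is a segment and the second axis is ignored throughout. Worker $i$ has a rate $r_{i}>0$ and a private location $L_{i}$, which can be any point of $\At$. The BS is placed at a fixed height $h>0$ above a point $\LM\in\At$.

\subsection{Power cost and utility}

Let $f(x)=(h^{2}+x^{2})^{\alpha/2}$ for $x\in\mathbb{R}$, where $\alpha\geq2$. As in~\cite{Jiao2019}, the SC platform's utility at a service location $Z$ is $\hat{u}_{m}(Z)=\varphi-P_{c}\kappa\,C(Z)$, where
\begin{equation}
C(Z)=\frac{\sum_{i\in\mathcal{N}}r_{i}f(\|L_{i}-Z\|)}{\sum_{i\in\mathcal{N}}r_{i}}.
\end{equation}
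The data value $\varphi$, the total charging power $P_{c}$ and the loss coefficient $\kappa$ are constants in the deployment phase. We treat the rates as given parameters. Worker $i$'s utility is strictly decreasing in the Euclidean distance $\|L_{i}-Z\|$.

\subsection{Deployment mechanisms}

A deterministic mechanism is a map $\mathsf{M}:\At^{N}\to\At$ from the reports $\mathbf{L}=(L_{1},\ldots,L_{N})$ to $\LM$. We assume neither anonymity nor continuity.
\begin{defn}
(Strategyproofness) A mechanism $\mathsf{M}$ is strategyproof if
$\|L_{i}-\mathsf{M}(\mathbf{L})\|\leq\|L_{i}-\mathsf{M}(L'_{i},\mathbf{L}_{-i})\|$
for all $\mathbf{L}$, $i$ and $L'_{i}\in\At$.
\end{defn}
The MED mechanism ignores the rates, whereas the weighted median uses them. To cover both, we give the mechanism \emph{weights} $v_{i}>0$ with $\sum_{i}v_{i}=1$ and a number $\rho\geq1$. The rates are \emph{admissible} if, after a common scaling,
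\begin{equation}
v_{i}\leq r_{i}\leq\rho v_{i}\quad\forall i\in\mathcal{N}.\label{eq:adm}
\end{equation}
Known rates correspond to $\rho=1$. The setting of~(\ref{eq:old}) corresponds to $v_{i}=1/N$. We write $v(S)=\sum_{i\in S}v_{i}$ and call the weights \emph{balanced} if $v(S)=1/2$ for some $S\subset\mathcal{N}$.
\begin{defn}
(Ratio) The ratio of $\mathsf{M}$ is the least $R$ such that $C(\mathsf{M}(\mathbf{L}))\leq R\min_{Z}C(Z)$ for all $\mathbf{L}$ and all admissible rates.
\end{defn}
Let $\mathsf{M}_{\mathrm{OPT}}$ minimize $C$ without incentive constraints. A ratio of $R$ gives a utility guarantee of the form used in~\cite{Jiao2019}:
\[
\hat{u}_{m}(\mathsf{M}(\mathbf{L}))\geq\varphi-R\bigl(\varphi-\hat{u}_{m}(\mathsf{M}_{\mathrm{OPT}}(\mathbf{L}))\bigr).
\]

\section{Worst-Case Performance of the Median Mechanism\label{sec:median}}

We first introduce the function in which all our bounds are expressed.
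\begin{defn}
(Two-point ratio) For $\omega>0$ and $\ell\geq0$, let
\begin{equation}
\Phi_{\omega}(\ell)=\frac{f(0)+\omega f(\ell)}{\min_{t\in\mathbb{R}}\{f(t)+\omega f(\ell-t)\}}.\label{eq:phi}
\end{equation}
\end{defn}
The minimizer is $t=\ell/2$ if $\omega=1$, and $t=\omega\ell/(1+\omega)$ if $\alpha=2$. Hence,
\begin{align}
\Phi_{1}(\ell) & =\frac{h^{\alpha}+(h^{2}+\ell^{2})^{\alpha/2}}{2(h^{2}+\ell^{2}/4)^{\alpha/2}},\label{eq:phi1}\\
\Phi_{\omega}(\ell) & =1+\frac{\omega^{2}\ell^{2}}{\omega\ell^{2}+(1+\omega)^{2}h^{2}}\quad\text{if }\alpha=2.\label{eq:phi2}
\end{align}
The function $\Phi$ is continuous in $(\omega,\ell)$, and $\Phi_{\omega}(0)=1$.
\begin{prop}
\label{prop:phi}$\Phi_{\omega}(\ell)$ is nondecreasing in $\omega$ and strictly increasing in $\ell$. It tends to $(1+\omega^{1/(\alpha-1)})^{\alpha-1}$ as $\ell/h\to\infty$.
\end{prop}
\begin{IEEEproof}
Let $R=\Phi_{\omega}(\ell)\geq1$. For each $t$, the expression $f(0)-Rf(t)+\omega'(f(\ell)-Rf(\ell-t))$ is affine in $\omega'$ and nonpositive at $\omega'=0$ and $\omega'=\omega$. Thus, $\Phi_{\omega'}(\ell)\leq R$ for $0<\omega'\leq\omega$.

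Next, let $\ell>0$, $H=h^{2}/\ell^{2}$ and $\beta=\alpha/2$. Then $\Phi_{\omega}(\ell)=U(H)/V(H)$, where $U=H^{\beta}+\omega(H+1)^{\beta}$ and
\[
V=\min_{t}\{(H+t^{2})^{\beta}+\omega(H+(1-t)^{2})^{\beta}\}.
\]
The objective has a positive second derivative in $t$, so its minimizer $t\in(0,1)$ is unique and smooth in $H$. Put $c_{0}=(H+t^{2})^{\beta-1}$ and $c_{1}=\omega(H+(1-t)^{2})^{\beta-1}$. The first-order condition gives $t/(1-t)=c_{1}/c_{0}$ and $V'=\beta(c_{0}+c_{1})$. Therefore,
\[
\beta V/V'=H+t(1-t),\qquad\beta U/U'=H+p,
\]
where $p/(1-p)=\omega(1+1/H)^{\beta-1}\geq c_{1}/c_{0}$. It follows that $p\geq t>t(1-t)$, and so $U'/U<V'/V$. The ratio $U/V$ thus strictly decreases in $H$. At $H=0$, we have $U=\omega$ and $V=(1+\omega^{-1/(\alpha-1)})^{1-\alpha}$, which gives the limit.
\end{IEEEproof}

We call $\LM$ a \emph{$v$-median} if, on each axis, the workers strictly on either side of $\LM$ have total weight at most $1/2$. The \emph{lower median} takes the smallest such coordinate on each axis, and it is strategyproof~\cite{Xu2019}. The MED mechanism of~\cite{Jiao2019} outputs a $v$-median for $v_{i}=1/N$, and it equals the lower median for odd $N$.

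For even $N$, MED averages the two middle reports, and this tie-breaking can be manipulated. With two workers at $(-w_{1},0)$ and $(0,0)$, the second gains by reporting $(w_{1},0)$. The following upper bound holds under any tie-breaking.
\begin{prop}
\label{prop:med}Every mechanism that outputs a $v$-median has ratio at most
\[
\Phi_{\rho}(D)<\bigl(1+\rho^{1/(\alpha-1)}\bigr)^{\alpha-1}.
\]
For balanced weights, the lower median has ratio exactly $\Phi_{\rho}(D)$. For $v_{i}=1/N$, the supremum over $N$ of the ratio of MED is also $\Phi_{\rho}(D)$.
\end{prop}
\begin{IEEEproof}
We use a weighted form of the pairing of opposite quadrants in~\cite{Chan2026,Hastings2026}. Draw a worker $I$ with probabilities $v_{i}$. On each axis, record the sign of the coordinate of $L_{I}-\LM$. Since $\LM$ is a $v$-median, zero coordinates can be given random signs so that each sign has probability $1/2$ on each axis. The resulting pair $\sigma\in\{+,-\}^{2}$ then has the same law as $-\sigma$.

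Given $(I,\sigma)$, draw $J$ from the conditional law of the worker given the opposite sign pair. Then $J$ also has law $v$, and $(L_{I}-\LM)\cdot(L_{J}-\LM)\leq0$. With $\ell=\|L_{I}-L_{J}\|\leq D$, this means
\begin{equation}
\|L_{I}-\LM\|^{2}+\|L_{J}-\LM\|^{2}\leq\ell^{2}.\label{eq:tri}
\end{equation}

Let $e_{i}=r_{i}/v_{i}\in[1,\rho]$ and
\[
F(Z)=e_{I}f(\|L_{I}-Z\|)+e_{J}f(\|L_{J}-Z\|).
\]
Fix a realization, and by symmetry let $\omega=e_{J}/e_{I}\in[1,\rho]$. The value $F(\LM)$ is convex in the two squared distances, which lie in the triangle given by~(\ref{eq:tri}). Comparing its vertices yields $F(\LM)\leq e_{I}(f(0)+\omega f(\ell))$. Projecting any $Z$ onto a line through $L_{I}$ and $L_{J}$ yields $F(Z)\geq e_{I}\min_{t}\{f(t)+\omega f(\ell-t)\}$. By Proposition~\ref{prop:phi}, $F(\LM)\leq\Phi_{\rho}(D)F(Z)$. Taking expectations proves $C(\LM)\leq\Phi_{\rho}(D)C(Z)$.

For tightness, place a set $S$ with $q=v(S)\in(0,1/2]$ at $(w_{1},w_{2})$ with rates $\rho v_{i}$. Place the other workers at $(-w_{1},-w_{2})$ with rates $v_{i}$. The lower median selects the latter corner, and its cost ratio is $\Phi_{\rho q/(1-q)}(D)$. For balanced weights, take $q=1/2$. For MED, take $N$ odd and $q=(N-1)/(2N)$, and let $N\to\infty$.
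\end{IEEEproof}

\section{Mobile BS Deployment Mechanisms beyond the Median\label{sec:optimal}}

\subsection{A lower bound for all deterministic mechanisms}

For $0<q<1$, we write $\Psi_{q}=\Phi_{\rho q/(1-q)}$ and define
\begin{equation}
R^{*}=\max_{S}\min_{0\leq\ell\leq D}\max\{\Psi_{v(S)}(\ell),\Psi_{1-v(S)}(D-\ell)\},\label{eq:rstar}
\end{equation}
where $S$ ranges over the nonempty proper subsets of $\mathcal{N}$.
\begin{prop}
\label{prop:lower}For every $\alpha\geq2$, each deterministic strategyproof mechanism has ratio at least $R^{*}$. Moreover, $R^{*}\geq\Psi_{v(S)}(D/2)$ whenever $0<v(S)\leq1/2$. In particular, $R^{*}\geq\Phi_{\rho}(D/2)$ for balanced weights.
\end{prop}
\begin{IEEEproof}
We apply the relocation argument of~\cite{Procaccia2013}. Suppose that the output is $Y$ and one worker's location is changed to $Y$. The output must remain $Y$, since otherwise this worker would gain by reporting its old location.

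Place $S$ at a corner $Q$ of $\At$ and the other workers at $-Q$. Let $Y$ be the output and $\ell=\|Y-Q\|$, so that $\|Y+Q\|\geq D-\ell$. Move the workers outside $S$ to $Y$ one at a time. The output stays at $Y$. With rates $\rho v_{i}$ on $S$ and $v_{i}$ elsewhere, the cost ratio is $\Psi_{v(S)}(\ell)$. Exchanging the roles of the two groups gives a cost ratio of at least $\Psi_{1-v(S)}(D-\ell)$. This proves the first claim. The others follow from Proposition~\ref{prop:phi} and $\max\{\ell,D-\ell\}\geq D/2$.
\end{IEEEproof}
Some set $S$ always satisfies $(1-\max_{i}v_{i})/2\leq v(S)\leq1/2$, as is seen by adding workers one at a time and taking a complement if necessary. Thus, even without exact balance, the lower bound $\Psi_{v(S)}(D/2)$ tends to $\Phi_{\rho}(D/2)$ as $\max_{i}v_{i}\to0$.

\subsection{An optimal mechanism for free space and for segments}

A \emph{phantom function} is a nondecreasing map $\tau:[0,1]\to\mathbb{R}$ with $\tau(0)\leq0\leq\tau(1)$. The value $\tau(q)$ specifies how far a group of weight $q$ can pull the BS along a normalized axis. Algorithm~\ref{alg:gmed} is the corresponding generalized median~\cite{Moulin1980}.

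\begin{algorithm}[tbh]
\small
\begin{algorithmic}[1]
\Require{Reports $L_{i}=(L_{i,1},L_{i,2})$, weights $v_{i}$, function $\tau$.}
\Ensure{Service location $\LM=(w_{1}m_{1},w_{2}m_{2})$.}
\For{each axis $j$}
\State{$\xi_{i}\gets L_{i,j}/w_{j}$ for all $i\in\mathcal{N}$}
\State{Sort as $\xi_{(1)}\geq\dots\geq\xi_{(N)}$, and set $\xi_{(0)}\gets+\infty$}
\State{$V_{k}\gets$ total weight of the first $k$ workers, $0\leq k\leq N$}
\State{$m_{j}\gets\max_{0\leq k\leq N}\min\{\xi_{(k)},\tau(V_{k})\}$}
\EndFor
\end{algorithmic}
\caption{GMED$(\tau)$ mechanism\label{alg:gmed}}
\end{algorithm}

On a fixed axis, we write $m$ for $m_{j}$ and $v\{\xi>m\}$ for the weight of the workers with $\xi_{i}>m$.
\begin{prop}
\label{prop:sp}For every phantom function $\tau$, GMED$(\tau)$ is strategyproof. On each axis, $m\in[-1,1]$ and
\begin{equation}
\tau(v\{\xi>m\})\leq m\leq\tau(v\{\xi\geq m\}).\label{eq:cross}
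\end{equation}
\end{prop}
\begin{IEEEproof}
If exactly $k$ reports exceed $m$, then $\xi_{(k)}>m$ forces $\tau(V_{k})\leq m$. If $k$ attains the maximum in Algorithm~\ref{alg:gmed}, then $m\leq\tau(V_{k})$ and $V_{k}\leq v\{\xi\geq m\}$. This proves~(\ref{eq:cross}). If $m>1$, it would give $m\leq\tau(0)\leq0$. Similarly, $m<-1$ is impossible.

Let worker $i$ misreport, giving reports $\xi'$ and output $m'$. If $\xi_{i}>m$ and $m'>m$, then $\{\xi'\geq m'\}\subseteq\{\xi>m\}$, and~(\ref{eq:cross}) gives the contradiction $m'\leq m$. If $\xi_{i}<m$ and $m'<m$, then $\{\xi\geq m\}\subseteq\{\xi'>m'\}$, which gives the contradiction $m\leq m'$. Hence, no misreport brings the BS closer on either axis.
\end{IEEEproof}

Ratios do not change when all lengths, including $h$, are scaled together. In the remaining proofs, we therefore take $D=2$, so that $w_{1}^{2}+w_{2}^{2}=1$. The squared height then equals
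\[
H=4h^{2}/D^{2}.
\]
\begin{prop}
\label{prop:exact}Suppose that $\alpha=2$, or that $\At$ is a segment and $\alpha\geq2$. For all $N$, $h$, $v$ and $\rho$, some GMED$(\tau)$ has ratio $R^{*}$. It is therefore optimal among deterministic strategyproof mechanisms.
\end{prop}
\begin{IEEEproof}
Set $\ell(0)=2$, $\ell(1)=0$ and
\[
\ell(q)=\max\{\ell\in[0,2]:\Psi_{q}(\ell)\leq R^{*}\},\quad0<q<1.
\]
By Proposition~\ref{prop:phi}, $\ell(\cdot)$ is nonincreasing, so $\tau(q)=1-\ell(q)$ is a phantom function. By~(\ref{eq:rstar}), $\ell(q)+\ell(1-q)\geq2$ whenever $q$ is the weight of a set of workers. On a fixed axis, let $q_{+}=v\{\xi>m\}$ and $q_{-}=v\{\xi<m\}$. Then~(\ref{eq:cross}) yields
\begin{equation}
1-m\leq\ell(q_{+}),\qquad1+m\leq\ell(q_{-}).\label{eq:walls}
\end{equation}
We claim that, for every $t\in\mathbb{R}$,
\begin{equation}
\sum_{i}r_{i}f(\xi_{i}-m)\leq R^{*}\sum_{i}r_{i}f(\xi_{i}-m-t).\label{eq:line}
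\end{equation}

Since~(\ref{eq:walls}) is symmetric under reflection, we may assume $t\geq0$. Let $\psi(x)=f(x)-R^{*}f(x-t)$. For $x\leq0$, we have $\psi'(x)=R^{*}f'(|x|+t)-f'(|x|)\geq0$, and so $\psi(x)\leq\psi(0)\leq0$. Let $x^{*}$ maximize $\psi$ on $[0,1-m]$. If $q_{+}=0$ or $\psi(x^{*})\leq0$, then~(\ref{eq:line}) holds term by term. The case $q_{+}=1$ cannot occur, because~(\ref{eq:walls}) would give $m=1$. In the remaining case,~(\ref{eq:adm}) implies
\[
\sum_{i}r_{i}\psi(\xi_{i}-m)\leq\rho q_{+}\psi(x^{*})+(1-q_{+})\psi(0).
\]
As $x^{*}\leq\ell(q_{+})$, we have $\Psi_{q_{+}}(x^{*})\leq R^{*}$. By~(\ref{eq:phi}), the right side is nonpositive, which proves~(\ref{eq:line}).

On a segment,~(\ref{eq:line}) is the required upper bound. For $\alpha=2$, we have $f(\|(w_{1}x_{1},w_{2}x_{2})\|)=w_{1}^{2}f(x_{1})+w_{2}^{2}f(x_{2})$, so it suffices to add~(\ref{eq:line}) over the axes with coefficients $w_{j}^{2}$. Proposition~\ref{prop:lower} gives the matching lower bound.
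\end{IEEEproof}

\subsection{The uniform phantom mechanism}

The phantom function above depends on a maximum over sets of workers. We next consider the explicit choice $\tau(q)=(2q-1)/\theta$ with $\theta>0$, and call the mechanism UMED$(\theta)$. It needs one sort per axis. For $v_{i}=1/N$ and $\theta=1$, it applies the uniform phantom rule of~\cite{Caragiannis2016,Freeman2019} on each axis. Condition~(\ref{eq:cross}) becomes
\begin{equation}
v\{\xi>m\}\leq\frac{1+\theta m}{2},\quad v\{\xi<m\}\leq\frac{1-\theta m}{2}.\label{eq:umed}
\end{equation}
In particular, $|\theta m|\leq1$.

In the next two proofs, $I$ is a worker drawn with probability proportional to $r_{i}$, and $X_{j}=L_{I,j}/w_{j}-m_{j}$. Then $\|L_{I}-\LM\|^{2}=\sum_{j}w_{j}^{2}X_{j}^{2}$ and
\begin{equation}
W:=\min_{Z}\E\|L_{I}-Z\|^{2}=\sum_{j}w_{j}^{2}\Var X_{j}.\label{eq:W}
\end{equation}
\begin{prop}
\label{prop:free}Let $\alpha=2$ and
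\[
\theta=\frac{4(1+\rho)^{2}h^{2}}{8(1+\rho)h^{2}+\rho D^{2}}.
\]
For all $N$ and $v$, the ratio of UMED$(\theta)$ is at most
\[
\Phi_{\rho}(D/2)=1+\frac{\rho^{2}D^{2}}{\rho D^{2}+4(1+\rho)^{2}h^{2}}.
\]
For balanced weights, this is the optimal deterministic strategyproof ratio.
\end{prop}
\begin{IEEEproof}
Let $p=\rho/(1+\rho)$ and $\lambda=p^{2}/(H+p(1-p))$, so that the claimed bound is $1+\lambda$. The optimal cost is $H+W$, and $C(\LM)$ exceeds it by $\sum_{j}w_{j}^{2}(\E X_{j})^{2}$. It therefore suffices to show on each axis, with $X=X_{j}$ and $\mu=\E X$, that
\begin{equation}
\mu^{2}-\lambda\Var X\leq\lambda H.\label{eq:goal2}
\end{equation}
This is clear for $\mu=0$. By reflection, assume $\mu>0$.

Let $P=\Pr(X>0)>0$ and $q=(1+\theta m)/2$. By~(\ref{eq:adm}) and~(\ref{eq:umed}), $P\leq\rho q/(\rho q+1-q)$. This bound is concave in $q$, and its tangent at $q=1/2$ gives
\[
P\leq p(1+\theta_{1}m),\quad\theta_{1}=2(1-p)\theta=\frac{2H}{2H+p}.
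\]
Since $(1+\lambda)p=\lambda(H+p)/p$, it follows that
\[
(1+\lambda)P-\lambda\leq\frac{\lambda H}{p}\bigl(1+(2-\theta_{1})m\bigr).
\]
The Cauchy--Schwarz inequality gives $\mu^{2}\leq P\,\E X^{2}$. Hence,
\[
\mu^{2}-\lambda\Var X\leq\frac{\mu^{2}}{P}\bigl((1+\lambda)P-\lambda\bigr).
\]
If the right side is nonpositive, we are done. Otherwise, since $\mu\leq P(1-m)$, it is at most
\begin{align*}
 & \lambda H(1-m)^{2}(1+\theta_{1}m)\bigl(1+(2-\theta_{1})m\bigr)\\
 & \qquad\leq\lambda H(1-m)^{2}(1+m)^{2}\leq\lambda H,
\end{align*}
where we used $xy\leq(x+y)^{2}/4$. This proves~(\ref{eq:goal2}). Optimality follows from Proposition~\ref{prop:lower}.
\end{IEEEproof}

For $\alpha>2$, the cost no longer splits over the axes. We show that the same mechanism, with a suitable $\theta$, still attains $\Phi_{1}(D/2)$ when the rates are known and the BS is high enough. Let $\beta=\alpha/2$, $G(x)=(H+x)^{\beta}$ and $\Delta=G(1)-G(0)$, and define
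\begin{equation}
R=\frac{G(0)+G(1)}{2G(1/4)},\quad\theta=\frac{2G'(1)-RG'(1/4)}{\Delta}.\label{eq:theta}
\end{equation}
By~(\ref{eq:phi1}), $R=\Phi_{1}(D/2)$.
\begin{prop}
\label{prop:high}Let $\rho=1$, and suppose that either
\begin{enumerate}
\item[(a)] $2<\alpha\leq4$ and $6h^{2}\geq(\alpha-2)D^{2}$, or
\item[(b)] $\alpha>4$ and $2h^{2}\geq(\alpha-2)D^{2}$.
\end{enumerate}
Then $\theta$ in~(\ref{eq:theta}) is positive, and UMED$(\theta)$ has ratio at most $\Phi_{1}(D/2)$ for all $N$ and $v$. For balanced weights, this is the optimal deterministic strategyproof ratio.
\end{prop}
\begin{IEEEproof}
Define
\[
k(x)=\frac{1}{\Delta}\int_{0}^{1}G'(ux)\,du,\qquad g(x)=x^{2}k(x^{2}).
\]
Then $k$ is increasing, $k(1)=1$ and $G(x^{2})=G(0)+\Delta g(x)$. Put
\[
k_{1}=k'(1)=\frac{G'(1)}{\Delta}-1>0,\qquad b=\frac{RG'(1/4)}{\Delta},
\]
and $\varepsilon=1-b/2$. With this notation, $\theta=2(k_{1}+\varepsilon)$.

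\emph{Step 1: consequences of the height condition.} We show that $0<\varepsilon\leq1/2$, which implies $\theta>0$, and that
\begin{equation}
k((1+s)^{2})\leq1+2k_{1}s+\varepsilon s^{2}\quad\text{for }|s|\leq1.\label{eq:K}
\end{equation}
With $y=\frac{1}{2}\ln(1+1/H)$, concavity of $\tanh$ gives
\[
\frac{\Delta}{G(0)+G(1)}=\tanh(\beta y)\leq\beta\tanh y=\frac{\beta}{2H+1}.
\]
Since $b=\frac{\beta(G(0)+G(1))}{(2H+1/2)\Delta}$, we obtain $b>1$ and $\varepsilon<1/2$.

In case (a), $\gamma=\beta-1\in(0,1]$ and $H\geq4\gamma/3$. The function $k$ is concave, so $k((1+s)^{2})\leq1+k_{1}(2s+s^{2})$. It thus suffices to prove $k_{1}\leq\varepsilon$. With $z=G(0)/G(1)$, this is equivalent to
\begin{equation}
2(1-z)-\frac{\beta}{H+1}-\frac{\beta(1+z)}{4H+1}\geq0.\label{eq:z}
\end{equation}
Bernoulli's inequality gives $z\leq H(H+1-\gamma)/(H+1)^{2}$, and the left side of~(\ref{eq:z}) decreases in $z$. Substituting this bound and multiplying by $(4H+1)(H+1)^{2}/H$, we get
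\[
2(1+\gamma)H+\gamma^{2}-5\gamma+2-\frac{2\gamma}{H}.
\]
This expression increases in $H$. At $H=4\gamma/3$, it equals $(22\gamma^{2}-14\gamma+3)/6$, which is positive because $14^{2}<4\cdot22\cdot3$.

In case (b), $H\geq4(\beta-1)\geq2\beta$. As $G'$ is convex and increasing, $\Delta\geq G'(1/2)\geq G'(1/4)$. Hence,
\[
b\leq R\leq\frac{1+e^{3\beta/(4H)}}{2}\leq\frac{1+e^{3/8}}{2}<\frac{5}{4},
\]
and $\varepsilon>3/8$. On $[0,\infty)$, we also have $G''\leq G'/4$, $G'''\leq G'/16$ and $G'(x)\leq\Delta e^{x/4}$. The function $K(x)=k(x^{2})$ therefore satisfies
\[
\frac{K''(x)}{2}\leq\eta(x):=\int_{0}^{1}\Bigl(\frac{u}{4}+\frac{u^{2}x^{2}}{8}\Bigr)e^{ux^{2}/4}\,du.
\]
Here, $\eta$ is increasing and convex on $[0,2]$, with $\eta(1)\leq e^{1/4}/6<0.22$ and $\eta(2)=\frac{1}{4}+\frac{e-2}{2}<0.61$. For $|s|\leq1$, Taylor's formula gives
\begin{align*}
K(1+s)-1-2k_{1}s & \leq s^{2}\int_{0}^{1}2(1-u)\eta(1+u)\,du\\
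 & \leq\frac{2\eta(1)+\eta(2)}{3}s^{2}\leq0.35\,s^{2}.
\end{align*}
This proves~(\ref{eq:K}) in case (b).

\emph{Step 2: an inequality on one axis.} We show that $X=X_{j}$ satisfies
\begin{equation}
\E g(X)-b\Var X\leq\varepsilon/2.\label{eq:axis}
\end{equation}
Let $s=-m$ and $q=(1-\theta s)/2\in[0,1]$. Then $X\in[-(1-s),1+s]$. Since $\rho=1$,~(\ref{eq:umed}) gives $\Pr(X>0)\leq q$ and $\Pr(X<0)\leq1-q$.

Let $\mu=\E X$ and $\chi(x)=g(x)-bx^{2}+2b\mu x$. The left side of~(\ref{eq:axis}) equals $\E\chi(X)-b\mu^{2}$. Let $x$ maximize $\chi$ on $[0,1+s]$, and let $-y$ maximize it on $[-(1-s),0]$. Both maxima are at least $\chi(0)=0$, so $\E\chi(X)\leq q\chi(x)+(1-q)\chi(-y)$. Using $2\mu\mu'-\mu^{2}\leq\mu'^{2}$ with $\mu'=qx-(1-q)y$, we bound the left side of~(\ref{eq:axis}) by
\[
T(x,y)=qg(x)+(1-q)g(y)-bq(1-q)(x+y)^{2}.
\]

Write $x=(1+s)u$ and $y=(1-s)u'$ with $u,u'\in[0,1]$. As $k$ is increasing,
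\[
T(x,y)\leq Au^{2}+A'u'^{2}-Buu',
\]
where $A=T(1+s,0)$, $A'=T(0,1-s)$ and $B=2bq(1-q)(1-s^{2})\geq0$. If $A\leq0$ or $A'\leq0$, this is at most $\max\{0,A,A'\}$. Otherwise, it is convex in each of $u,u'$ and is maximized at a vertex of $[0,1]^{2}$. It remains to bound $A$, $A'$ and $A+A'-B=T(1+s,1-s)$.

By~(\ref{eq:K}) and the identities $b=2-2\varepsilon$ and $2k_{1}=\theta-2\varepsilon$,
\begin{align*}
A & =q(1+s)^{2}\bigl(k((1+s)^{2})-b(1-q)\bigr)\\
 & \leq\tfrac{\varepsilon}{2}(1+s)^{2}(1-\theta s)\bigl(1-(2-\theta)s+s^{2}\bigr)\\
 & \leq\tfrac{\varepsilon}{2}(1+s)^{2}\bigl(1-s+\tfrac{s^{2}}{2}\bigr)^{2}\\
 & =\tfrac{\varepsilon}{2}\bigl(1-\tfrac{s^{2}(1-s)}{2}\bigr)^{2}\leq\tfrac{\varepsilon}{2}.
\end{align*}
The third line bounds a product of two numbers by the square of their mean. The last uses $0\leq s^{2}(1-s)\leq2$. Replacing $s$ by $-s$ gives $A'\leq\varepsilon/2$.

Finally, let $t=\theta s\in[-1,1]$. Applying~(\ref{eq:K}) at both $s$ and $-s$ and expanding, we obtain
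\begin{align*}
 & T(1+s,1-s)\\
 & \leq1+\bigl(1+4k_{1}+\varepsilon-2\theta(1+k_{1})\bigr)s^{2}\\
 & \qquad+(\varepsilon-\theta^{2})s^{4}-b(1-t^{2})\\
 & =-(1-2\varepsilon)(1-s^{2})(1-t^{2})-\varepsilon s^{2}(1-s^{2})\\
 & \qquad+2\varepsilon\,st(1-st).
\end{align*}
The first two terms are nonpositive, and $st(1-st)\leq1/4$. This proves~(\ref{eq:axis}).

\emph{Step 3: combining the axes.} We use the convexity of $G$, then~(\ref{eq:axis}) and~(\ref{eq:W}), and then $\varepsilon/2=1/2-b/4$:
\begin{align*}
C(\LM) & \leq\sum_{j}w_{j}^{2}\,\E G(X_{j}^{2})\leq G(0)+\Delta\bigl(\tfrac{\varepsilon}{2}+bW\bigr)\\
 & =R\bigl(G(\tfrac{1}{4})+G'(\tfrac{1}{4})(W-\tfrac{1}{4})\bigr)\leq R\,G(W).
\end{align*}
For every $Z$, Jensen's inequality gives $G(W)\leq\E G(\|L_{I}-Z\|^{2})=C(Z)$. The ratio is thus at most $R=\Phi_{1}(D/2)$. Optimality follows from Proposition~\ref{prop:lower}.
\end{IEEEproof}

\section{Numerical results and discussions\label{sec:numerical}}

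We evaluate~(\ref{eq:phi1}) and~(\ref{eq:phi2}) for the $50\,\mathrm{m}\times50\,\mathrm{m}$ area with $N=50$ workers used in~\cite{Jiao2019}, taking $v_{i}=1/N$. In Table~\ref{tab:values}, $\Phi_{\rho}(D)$ is the exact ratio of the lower median. The value $\Phi_{\rho}(D/2)$ is the optimal deterministic strategyproof ratio, except in the last row, where the height condition fails.

\begin{table}[tbh]
\caption{Worst-case cost ratios ($^{\dagger}$proved only as a lower bound).\label{tab:values}}
\centering
\begin{tabular}{ccc|cc|cc}
\hline
$\alpha$ & $h$ (m) & $\rho$ & Eq.~(\ref{eq:old}) & $2^{\alpha-1}\rho$ & $\Phi_{\rho}(D)$ & $\Phi_{\rho}(D/2)$\\
\hline
2 & 5 & 1 & 2 & 2 & 1.98 & 1.93\\
2 & 5 & 4 & 8 & 8 & 4.88 & 4.56\\
2 & 25 & 1 & 2 & 2 & 1.67 & 1.33\\
2 & 25 & 4 & 8 & 8 & 3.25 & 1.97\\
3 & 30 & 1 & 20 & 4 & 2.41 & 1.50\\
4 & 50 & 1 & 200 & 8 & 2.22 & 1.28\\
4 & 5 & 1 & 200 & 8 & 7.77 & 7.14$^{\dagger}$\\
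\hline
\end{tabular}
\end{table}

When the BS is close to the ground, the median is nearly optimal. Indeed, $\Phi_{\rho}(D)$ and $\Phi_{\rho}(D/2)$ have the same limit as $h/D\to0$ by Proposition~\ref{prop:phi}. When the height is comparable to the size of the area, the two differ considerably. For $\alpha=2$ and balanced weights, UMED reduces the worst-case relative excess cost by the factor
\[
\frac{\Phi_{\rho}(D)-1}{\Phi_{\rho}(D/2)-1}=\frac{\rho D^{2}+4(1+\rho)^{2}h^{2}}{\rho D^{2}+(1+\rho)^{2}h^{2}},
\]
which increases to $4$ with $h/D$. The worst profile for the lower median shows why. With two equal groups at opposite corners, it selects a corner, whereas UMED selects the center.

\section{Conclusion\label{sec:conclusion}}

We have replaced the worst-case bound of~\cite{Jiao2019} for the median by $\Phi_{\rho}(D)$, the best factor valid for all $N$ in a rectangular task area. We have also determined the optimal deterministic strategyproof ratio for $\alpha=2$ on rectangles and for all $\alpha\geq2$ on segments. For $\alpha>2$ on rectangles, we have determined it for known, balanced rates under an explicit height condition. In the other cases with $\alpha>2$, the optimal ratio lies between $R^{*}$ and $\Phi_{\rho}(D)$, and we have not found its exact value. Those cases, as well as randomized mechanisms in a bounded area, are left for future work.

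\begin{thebibliography}{10}

\bibitem{Jiao2019}
Y.~Jiao, P.~Wang, D.~Niyato, J.~Zhao, B.~Lin, and D.~I. Kim, ``Task allocation and mobile base station deployment in wireless powered spatial crowdsourcing,'' arXiv:1907.08927, 2019.

\bibitem{Xu2019}
X.~Xu, L.~Duan, and M.~Li, ``Strategic learning approach for deploying UAV-provided wireless services,'' arXiv:1907.00301, 2019.

\bibitem{Feldman2013}
M.~Feldman and Y.~Wilf, ``Strategyproof facility location and the least squares objective,'' in \emph{Proc. 14th ACM Conference on Electronic Commerce}, 2013, pp. 873--890.

\bibitem{Feigenbaum2017}
I.~Feigenbaum, J.~Sethuraman, and C.~Ye, ``Approximately optimal mechanisms for strategyproof facility location: Minimizing $L_p$ norm of costs,'' \emph{Mathematics of Operations Research}, vol.~42, no.~2, 2017.

\bibitem{Goel2023}
S.~Goel and W.~Hann-Caruthers, ``Optimality of the coordinate-wise median mechanism for strategyproof facility location in two dimensions,'' \emph{Social Choice and Welfare}, 2023, arXiv:2007.00903.

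\bibitem{Chan2026}
H.~Chan, J.~Lin, and C.~Wang, ``Strategyproof mechanisms for Euclidean facility location problems under $L_p$-norm social cost,'' arXiv:2606.08621, 2026.

\bibitem{Hastings2026}
J.~Hastings, ``Strategic facility location with $p$-norm social costs,'' arXiv:2606.12187, 2026.

\bibitem{Moulin1980}
H.~Moulin, ``On strategy-proofness and single peakedness,'' \emph{Public Choice}, vol.~35, no.~4, pp. 437--455, 1980.

\bibitem{Caragiannis2016}
I.~Caragiannis, A.~D. Procaccia, and N.~Shah, ``Truthful univariate estimators,'' in \emph{Proc. 33rd International Conference on Machine Learning}, 2016.

\bibitem{Freeman2019}
R.~Freeman, D.~M. Pennock, D.~Peters, and J.~Wortman Vaughan, ``Truthful aggregation of budget proposals,'' arXiv:1905.00457, 2019.

\bibitem{Caragiannis2022}
I.~Caragiannis, G.~Christodoulou, and N.~Protopapas, ``Truthful aggregation of budget proposals with proportionality guarantees,'' arXiv:2203.09971, 2022.

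\bibitem{Golomb2017}
I.~Golomb and C.~Tzamos, ``Truthful facility location with additive errors,'' arXiv:1701.00529, 2017.

\bibitem{Procaccia2013}
A.~D. Procaccia and M.~Tennenholtz, ``Approximate mechanism design without money,'' \emph{ACM Transactions on Economics and Computation}, vol.~1, no.~4, 2013.

\end{thebibliography}

\end{document}
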